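# NECESSARY AND SUFFICIENT OPTIMALITY CONDITIONS FOR GAUSSIAN–QUADRATIC MULTITASK MORAL HAZARD PROBLEMS BY THE COMBINED APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moral hazard problem is a bilevel program in which the leader chooses a function and the follower solves a nonconvex problem. The combined approach of Ye and Zhu gives a necessary optimality condition for nonconvex bilevel programs. It needs a calmness assumption, however, and the number of alternate lower level solutions that it involves grows with the dimension of the leader's variable. We study the model with any number of tasks, unconstrained actions, Gaussian noise, quadratic effort cost, concave benefit, a minimum wage, and a utility function satisfying Jewitt's condition. Without any constraint qualification, we prove that a feasible pair with nonzero action is globally optimal if and only if it satisfies a combined condition with finitely many alternate solutions and at most one second order term. The number of alternate solutions has a bound that depends only on the condition number of the cost and on a measure of risk aversion, and not on the number of tasks. One alternate solution suffices when the action, measured in units of noise, exceeds a threshold determined by the same two quantities. If the condition number is unrestricted, then $m$ tasks can require $m$ alternate solutions.

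**Key words.** bilevel programming problems, combined approach, moral hazard, necessary and sufficient optimality conditions, log-concavity

**AMS subject classifications.** 90C46, 90C26, 90C34, 91B41

## 1. Introduction.

The subject of this paper is the following bilevel program, known as the multitask principal–agent problem:

$$
\begin{aligned}
\text{PA}\qquad &\min_{x,y}\ F(x,y):=E\,h(x(y+Z))-B(y)\\
&\ \text{s.t. } y\in S(x),\quad U_x(y)\ge u_0,
\end{aligned}
$$

where $S(x)$ is the set of global solutions of

$$
P_x:\qquad \max_{y\in R^m}\ U_x(y):=M_x(y)-c(y),\qquad M_x(y):=E\,x(y+Z).
$$

Here $Z$ is a standard normal vector in $R^m$. The leader's variable $x$, called a *contract*, is a Borel function from $R^m$ to $[0,b)$, where $0<b\le\infty$. Contracts that agree almost everywhere are identified, and feasible pairs are required to have $F(x,y)<\infty$. The following assumptions are in force throughout.

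- **(A1)** $c(y)=\frac12\langle y,Qy\rangle$, where $Q$ is symmetric and positive definite with condition number $\kappa$.
- **(A2)** $h:[0,b)\to R$ is continuously differentiable, $h'$ is nonnegative, strictly increasing and convex, and $h(t)\to\infty$ as $t\uparrow b$.
- **(A3)** $B:R^m\to R$ is concave and differentiable, and $u_0<b$.

In economic terms, an agent chooses efforts $y$ in $m$ tasks at cost $c(y)$. The principal receives $B(y)$ and observes only the signal $s=y+Z$. Any nonsingular noise covariance is reduced to the identity by a linear change of variables, after which $\kappa$ is computed. The number $x(s)$ is the agent's utility of pay in excess of the utility of the minimum wage, $h(x(s))$ is the wage that provides it, and $u_0$ is the agent's outside option. Convexity of $h'$ is Jewitt's condition [9]. It holds for constant absolute risk aversion and for constant relative risk aversion at least $1/2$. The best-known analysis of Gaussian multitask problems, that of Holmström and Milgrom [8], works with linear contracts. In PA the contract is arbitrary, and $P_x$ is nonconvex.

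We use the following notation. The law of $Z$ is $\gamma$, the norm of $L^2:=L^2(\gamma)$ is $\|\cdot\|$, and $E\xi$ means $E\xi(Z)$. The letter $v$ always denotes a unit vector, and $t_+:=\max\{t,0\}$. We put $g(a):=(h')^{-1}(\max\{a,h'(0)\})$, which is the minimizer of $h(t)-at$ on $[0,b)$. By (A2), $g$ is increasing and concave on $[h'(0),\infty)$. Shifts of the Gaussian measure are given by

$$
M_x(a+w)=E[x(a+Z)L_w(Z)],\qquad L_w(\zeta):=\exp(\langle w,\zeta\rangle-|w|^2/2).\tag{1.1}
$$

Up to an additive constant, $h(t)$ dominates a positive multiple of $t^2$. Hence $F(x,y)<\infty$ implies $x(y+\cdot)\in L^2$, and then $M_x$ extends to an entire function on $\mathbb C^m$. Each of $|t|$, $|t^2-1|$ and $t^4/12$ is at most $e^t+e^{-t}$. Therefore (1.1) gives, for $x\ge0$,

$$
\max\Big\{|\partial_vM_x(a)|,\ |\partial_v^2M_x(a)|,\ \tfrac1{12}E[x(a+Z)\langle v,Z\rangle^4]\Big\}\le 2\big(M_x(a+v)+M_x(a-v)\big).\tag{1.2}
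$$

Let $\Phi$ be the standard normal distribution function and $\Psi(t):=E(t+Z_1)_+$, so that $\Psi'=\Phi$. The ratio $\Psi/\Phi$ increases from $0$ to $\infty$, and

$$
\frac{\Psi(t)}{\Phi(t)}\le t_++1,\qquad \Psi(t)=t_++\Psi(-|t|),\qquad \max\{\Psi(-|t|),\Phi(-|t|),\Psi''(t)\}\le e^{-t^2/2}.\tag{1.3}
$$

We shall also need two facts about log-concavity.

**PROPOSITION 1.1** (Prékopa [17]). (i) *For convex sets $A,A'\subseteq R^m$ and $0<\theta<1$,*
$$\gamma((1-\theta)A+\theta A')\ge\gamma(A)^{1-\theta}\gamma(A')^\theta.$$
(ii) *If $x$ is log-concave, then so is $M_x$.*

### 1.1. The first order approach.

Replacing $y\in S(x)$ by $\nabla U_x(y)=0$ leads to contracts of the form $g(\lambda+\langle\beta,s-y\rangle)$; see [7, 10]. Mirrlees [16] showed that this replacement can give the wrong answer. Sufficient conditions for its validity were found by Rogerson [19], Jewitt [9] and, for several signals, Conlon [4]. For scalar effort and a minimum wage, Azevedo and Wolff [2] give conditions under which it is valid at high reservation utility. They also observe that it fails at low reservation utility even with Gaussian noise and quadratic cost.

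### 1.2. The combined approach.

The value function approach [20] instead imposes $U_x(y)\ge\max U_x$. Ye and Zhu [21] observed that both approaches can fail and proposed to keep both constraints. For $x\in R^n$, their optimality condition has a multiplier $\beta$ for the first order condition and multipliers for up to $n+1$ solutions of the lower level problem. Their main motivation was moral hazard, for which Mirrlees had suggested a formula of this kind.

Three difficulties stand between this condition and a solution of PA. It assumes a calmness property at the unknown optimum. It is only necessary. Finally, the number $n+1$ comes from Carathéodory's theorem and gives no information when $x$ is a function.

Other work addresses parts of this. Partial calmness of the combined program is generic when $n=1$ [14]. Second order and directional variants in finite dimensions appear in [15] and [3]. Araujo and Moreira [1] allow infinite dimensional contracts but require a scalar action, a restriction singled out in [21, Remark 2.1]. Ke and Ryan [13] give a max-min-max method for a class of problems with monotone likelihood ratios, and a preliminary paper of Ke [12] proposes a formula with a single alternate action for multitask problems.

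We remove all three difficulties for PA, for every instance satisfying (A1)–(A3) whose optimal action $\bar y$ is nonzero. (The zero action is induced most cheaply by a constant contract.) Theorem 3.1 gives a finite combined condition that is necessary and sufficient for global optimality and needs no constraint qualification. To count its terms we use the measure of risk aversion

$$
\varepsilon(y):=1-\frac{h'(0)}{h'(c(y))}\in(0,1].\tag{1.4}
$$

It equals $1$ if marginal utility is infinite at the minimum wage. Theorem 4.1 shows that one alternate action suffices when $|\bar y|$ exceeds a threshold depending only on $\kappa$ and $\varepsilon(\bar y)$. Theorem 4.2 shows that in all cases the number $n+1$ can be replaced by a function of $\kappa$ and $\varepsilon(\bar y)$ alone. This function comes from a compactness argument and is not explicit. Example 5.2 shows that the dependence on $\kappa$ cannot be removed. In particular, a single alternate action is not always enough.

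Section 2 explains the method on an example. Section 3 proves the optimality condition, section 4 bounds the number of its terms, and section 5 contains two further examples.

## 2. An example.

*Example 2.1.* Let $h(t)=t^2/2$, $b=\infty$ and $u_0=0$, and suppose that the principal wants to induce an action $y$ with $|y|\ge2\kappa$. In terms of $\xi:=x(y+\cdot)$, the first order approach leads to

$$
\min\ \tfrac12E\xi^2\quad\text{s.t.}\quad \xi\ge0,\quad E[\xi Z]=Qy,\quad E\xi\ge c(y).
$$

Put $v:=Qy/|Qy|$, and define $A,l$ by $A\Phi(l)=|Qy|$ and $A\Psi(l)=c(y)$. Since $c(y)/|Qy|\ge1>\Psi(0)/\Phi(0)$, we have $l>0$. Hence $\xi(\zeta)=A(l+\langle v,\zeta\rangle)_+$ solves this convex problem, with multipliers $Av$ and $Al$. But then $U_x(y)=0<M_x(0)=U_x(0)$, so $y\notin S(x)$.

Two features of the example suggest a remedy. First, after the translation, $y$ enters the constraints only through $Qy$ and $c(y)$. This remains true when all incentive constraints are restored, and it makes the whole bilevel program convex.

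Second, each added constraint $U_x(y+w)\le U_x(y)$ adds a nonnegative multiple of the concave function $1-L_w$ to the expression inside the positive part. However many constraints are added, the contract remains concave where it is positive. By Proposition 1.1, $M_x$ is then log-concave, and this forces all solutions of $P_x$ onto a single curve.

## 3. A necessary and sufficient combined optimality condition.

On the index set $\mathcal I:=\{(v,r):|v|=1,\ r\ge0\}$ define

$$
\psi_{v,r}(\zeta):=\frac{L_{rv}(\zeta)-1-r\langle v,\zeta\rangle}{r^2}\quad(r>0),\qquad \psi_{v,0}(\zeta):=\frac{\langle v,\zeta\rangle^2-1}{2}.
$$

These functions are convex and depend continuously on $(v,r)$ in $L^2$. With $\Delta$ denoting the Laplacian,

$$
E\psi_{v,r}=0,\qquad E[\psi_{v,r}Z]=0,\qquad \Delta\psi_{v,r}=L_{rv}.\tag{3.1}
$$

Let $I\subseteq\mathcal I$ be closed, possibly empty, and let $Y$ be either a single point or $R^m$. Consider the convex program

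$$
\begin{aligned}
\text{CV}(I,Y)\qquad&\min_{\xi,y}\ Eh(\xi)-B(y)\\
&\ \text{s.t. } E\xi\ge u_0+c(y),\quad E[\xi Z]=Qy,\quad y\in Y,\\
&\qquad E[\xi\psi_{v,r}]\le c(v)\quad\forall (v,r)\in I,
\end{aligned}
$$

where $\xi$ ranges over the contracts with $Eh(\xi)<\infty$.

**PROPOSITION 3.1.** *A pair $(x,y)$ is feasible for* PA *if and only if $(x(y+\cdot),y)$ is feasible for* CV$(\mathcal I,R^m)$*, and the objective values agree. Every feasible problem* CV$(I,Y)$ *has exactly one solution. In particular,* PA *has exactly one global solution.*

*Proof.* Let $\xi=x(y+\cdot)$. By (1.1), $\nabla U_x(y)=E[\xi Z]-Qy$. When this vanishes,

$$
E[\xi\psi_{v,r}]-c(v)=\begin{cases}\big(U_x(y+rv)-U_x(y)\big)/r^2,&r>0,\\ \frac12\partial_v^2U_x(y),&r=0.\end{cases}\tag{3.2}
$$

This proves the first assertion.

Next eliminate $y=Q^{-1}E[\xi Z]$ and extend $h$ by $+\infty$ outside $[0,b)$. The constraints define a closed convex subset of $L^2$. The objective is strictly convex and lower semicontinuous, and it is coercive because $B$ has an affine majorant. This gives existence and uniqueness. PA is feasible, since one can take $y=0$ and $x\equiv(u_0)_+$. ∎

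**DEFINITION 3.1.** *An action $y$ is* implementable *if $(x,y)$ is feasible for* PA *for some $x$. Its* least-cost contract *is $\xi(\cdot-y)$, where $\xi$ solves* CV$(\mathcal I,\{y\})$*. A nonnegative function is* truncated concave *if the set where it is positive is convex and the function is concave on that set.*

A feasible pair satisfies $U_x(y)\ge U_x(0)\ge0$, so $c(y)\le M_x(y)<b$. Thus (1.4) is defined for every implementable $y\ne0$. Truncated concave functions are log-concave, and $g\circ\varphi$ is truncated concave whenever $\varphi$ is concave.

**LEMMA 3.1** (linear growth). *Let $\xi\in L^2$ be truncated concave, with $\pi:=\gamma\{\xi>0\}>0$. Then for $r\ge1$,*

$$
M_\xi(rv)\le \frac r\pi M_\xi(v)\le\frac{2r}{\pi}\|\xi\|.
$$

*Proof.* Let $r>1$ and $\theta=1/r$. Put $A=\{\xi>0\}$ and, for $a>0$, $A_a=\{\zeta:\xi(rv+\zeta)>a\}$. Concavity gives $\xi(v+\zeta)>\theta a$ for $\zeta\in(1-\theta)A+\theta A_a$. By Proposition 1.1(i),
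$$\Pr(\xi(v+Z)>\theta a)\ge\pi\gamma(A_a).$$
Integration over $a$ proves the first inequality, which is trivial for $r=1$. The second follows from (1.1) and $\|L_v\|=\sqrt e$. ∎

**PROPOSITION 3.2.** *Let $(\xi,y)$ solve* CV$(I,Y)$*, with $y\neq0$. Then there are $\lambda\ge0$, $\alpha\in R^m$ and a finite measure $\nu\ge0$ with compact support in the set of active indices such that*

$$
\xi=g\circ\varphi,\qquad\varphi(\zeta):=\lambda+\langle\alpha,\zeta\rangle-\int\psi_{v,r}(\zeta)\,d\nu,\qquad\lambda(E\xi-c(y)-u_0)=0.\tag{3.3}
$$

*If $Y=R^m$, then also $\nabla B(y)=Q(\lambda y+\alpha)$. The function $\xi$ alone determines $\lambda$, $\alpha$ and the image $\hat\nu$ of $\nu$ under $(v,r)\mapsto rv$.*

*Proof.* Suppose first that $I$ is compact. This part does not use $y\ne0$. Let $F^*$ be the optimal value. Let $\mathcal K$ be the set of all $(a_0,a_1,a_2,a_3)\in R\times R\times R^m\times C(I)$ such that

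$$
\begin{gathered}
a_0>Eh(\xi')-B(y')-F^*,\qquad a_1\ge u_0+c(y')-E\xi',\\
a_2=Qy'-E[\xi'Z],\qquad a_3(v,r)\ge E[\xi'\psi_{v,r}]-c(v)\ \text{ on } I
\end{gathered}
$$

for some $y'\in Y$ and some contract $\xi'$ of finite cost. This set is convex and does not contain $0$.

It also has interior points. Indeed, fix $t_0\in(0,b)$ and take $\xi'(\zeta)=t_0+\sum_ju_j\operatorname{sign}\zeta_j$, with $u$ in a small ball. Then $a_2$ covers a ball while the other three right-hand sides stay bounded.

Separation gives a nonzero tuple $(\lambda_0,\lambda,\alpha,\nu)$, with $\lambda_0,\lambda,\nu\ge0$, such that for all these $(\xi',y')$,

$$
\begin{aligned}
&\lambda_0\big(Eh(\xi')-B(y')-F^*\big)+\lambda\big(u_0+c(y')-E\xi'\big)\\
&\qquad+\langle\alpha,Qy'-E[\xi'Z]\rangle+\int\big(E[\xi'\psi_{v,r}]-c(v)\big)d\nu\ge0.
\end{aligned}
$$

Taking $(\xi',y')=(\xi,y)$ gives complementary slackness and shows that $(\xi,y)$ minimizes the left-hand side. We may replace $\xi$ by any constant in $[0,b)$ on any Borel set. Hence $\xi(\zeta)$ minimizes $\lambda_0h(t)-\varphi(\zeta)t$ over $[0,b)$ for almost every $\zeta$.

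If $\lambda_0=0$, such a minimizer exists only where $\varphi\le0$. Since $E\varphi=\lambda\ge0$, it follows that $\varphi=0$. By (3.1), $\lambda$, $\alpha$ and $\nu$ then all vanish, a contradiction. So we may take $\lambda_0=1$, and (3.3) follows. Minimization in $y'$ gives the equation for $\nabla B(y)$.

For general $I$, let $(\xi_j,y_j)$ solve CV$(I\cap\{r\le j\},Y)$. By coercivity, $(\xi_j)$ is bounded in $L^2$. Every weak cluster point is feasible for CV$(I,Y)$ and is optimal by lower semicontinuity. Thus $y_j\to y\ne0$.

Each $\xi_j$ is truncated concave by the first part. Put $\pi_j=\gamma\{\xi_j>0\}$. Hölder's inequality gives $|Qy_j|\le\|\xi_j\|(3\pi_j)^{1/4}$, so $\pi_j$ is eventually bounded away from zero. By Lemma 3.1, $E[\xi_j\psi_{v,r}]\le C/r$ for $r\ge1$ and large $j$, with $C$ independent of $j$. For large $j$ the omitted constraints therefore hold, and $(\xi_j,y_j)=(\xi,y)$.

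Finally, $\varphi$ is analytic and equals $h'(\xi)$ on the nonempty open set $\{g\circ\varphi>0\}$. Hence $\xi$ determines $\varphi$. By (3.1),
$$\lambda=E\varphi,\qquad\alpha=E[\varphi Z],\qquad-\Delta\varphi=\int L_w\,d\hat\nu(w).$$
The last identity determines $\hat\nu$ by uniqueness of Laplace transforms. ∎

We turn to the lower level. The curve in the next proposition is analogous to the ridgeline used by Ray and Lindsay [18] for normal mixtures.

**PROPOSITION 3.3.** *Let $x$ be truncated concave, with $0\ne x(y+\cdot)\in L^2$ for some $y$. Put $\ell:=\log M_x$ and, for $t\ge0$,*

$$
\eta(t):=\arg\max_z\{t\ell(z)-c(z)\},\qquad\omega(t):=M_x(\eta(t))-t.
$$

*Then $z\mapsto M_x(z)$ maps the stationary points of $U_x$ injectively into the zeros of $\omega$. The set $S(x)$ is nonempty and finite, and the kernel of $\nabla^2U_x$ has dimension at most one at every point.*

*Proof.* By Proposition 1.1(ii), $\ell$ is concave. Hence $\eta(t)$ is the unique solution of $Qz=t\nabla\ell(z)$. It is analytic in $t$ because $Q-t\nabla^2\ell$ is positive definite.

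If $\nabla U_x(z)=0$, then $Qz=M_x(z)\nabla\ell(z)$. Thus $z=\eta(M_x(z))$ and $\omega(M_x(z))=0$, which proves the first assertion.

Since $\omega(0)=M_x(0)>0$, the analytic function $\omega$ has finitely many zeros in each bounded interval. By Lemma 3.1, $U_x(z)\to-\infty$ as $|z|\to\infty$. So $S(x)$ is nonempty and bounded, and hence finite.

Concavity of $\ell$ also gives $\nabla^2U_x\preceq\nabla M_x\nabla M_x^\top/M_x-Q$. Therefore $\nabla^2U_x$ is negative definite on the orthogonal complement of $\nabla M_x$. ∎

**THEOREM 3.1.** *Assume* (A1)–(A3)*, and let $(\bar x,\bar y)$ be feasible for* PA*, with $\bar y\ne0$.*

(i) *The contract $\bar x$ is the least-cost contract for $\bar y$ if and only if there are an integer $k\ge0$, distinct points $y^1,\dots,y^k\in S(\bar x)\setminus\{\bar y\}$, numbers $\mu_i>0$ and $\lambda\ge0$, and vectors $\beta,d\in R^m$ such that*

$$
\bar x(\bar y+\zeta)=g\Big(\lambda+\langle\beta,\zeta\rangle+\sum_{i=1}^k\mu_i\big(1-L_{y^i-\bar y}(\zeta)\big)+|d|^2-\langle d,\zeta\rangle^2\Big)\quad\text{a.e.},\tag{3.4}
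$$

$$
\lambda\,(U_{\bar x}(\bar y)-u_0)=0,\qquad\nabla^2U_{\bar x}(\bar y)\,d=0.\tag{3.5}
$$

*These data are unique up to the order of the points and the sign of $d$.*

(ii) *The pair $(\bar x,\bar y)$ is the global solution of* PA *if and only if such data exist and also satisfy*

$$
\nabla B(\bar y)=Q\Big(\lambda\bar y+\beta+\sum_{i=1}^k\mu_i(\bar y-y^i)\Big).\tag{3.6}
$$

*Proof.* For necessity, apply Proposition 3.2 with $I=\mathcal I$, taking $Y=\{\bar y\}$ in (i) and $Y=R^m$ in (ii). Then $\bar x$ is truncated concave.

By (3.2) and Proposition 3.3, only finitely many indices with $r>0$ are active. Let $(v_i,r_i)$ be those of positive measure, and put
$$y^i=\bar y+r_iv_i,\qquad\mu_i=\nu\{(v_i,r_i)\}/r_i^2,\qquad\beta=\alpha+\sum_i\mu_i(y^i-\bar y).$$
The matrix $\nabla^2U_{\bar x}(\bar y)$ is negative semidefinite, so an index $(v,0)$ is active exactly when $v$ lies in its kernel. There is at most one such pair $\pm v$. If there is one, put $d=(\nu\{(\pm v,0)\}/2)^{1/2}v$, and otherwise put $d=0$. This gives (3.4), (3.5) and, in case (ii), (3.6).

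Conversely, data satisfying (3.4) and (3.5) define, by the same relations, a vector $\alpha$ and a measure $\nu$ on the active indices for which (3.3) holds. Uniqueness now follows as in the last paragraph of the proof of Proposition 3.2.

For sufficiency let $\bar\xi=\bar x(\bar y+\cdot)$. By the definition of $g$, every contract $\xi$ of finite cost satisfies

$$
\begin{aligned}
Eh(\xi)-Eh(\bar\xi)\ge E[\varphi(\xi-\bar\xi)]
={}&\lambda\big(E\xi-u_0-c(\bar y)\big)+\langle\alpha,E[\xi Z]-Q\bar y\rangle\\
&-\int\big(E[\xi\psi_{v,r}]-c(v)\big)d\nu.
\end{aligned}\tag{3.7}
$$

If $(\xi,y)$ is feasible for CV$(\mathcal I,R^m)$, the right-hand side is at least
$$\lambda(c(y)-c(\bar y))+\langle Q\alpha,y-\bar y\rangle\ge\langle Q(\lambda\bar y+\alpha),y-\bar y\rangle.$$
For $y=\bar y$ this is zero, which proves (i). Under (3.6) it is at least $B(y)-B(\bar y)$, which proves (ii). ∎

We call $y^1,\dots,y^k$ the *alternate actions*.

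*Remark 3.1.* (i) For $d=0$, formula (3.4) is the counterpart of the equation in $x$ in [21, Theorem 2.1], and (3.6) takes the place of the equation in $y$. The vector $d$ is a multiplier for the follower's second order condition, in the spirit of [15]. It vanishes when the follower's Hessian is nonsingular. Convexity in utility units for a *fixed* action goes back to Grossman and Hart [5]. The translation used here gives convexity jointly in the contract and the action.

(ii) Every implementable $\bar y\neq0$, together with its least-cost contract, solves PA for some linear $B$. It suffices to define $\nabla B$ by (3.6).

(iii) Suppose that $\lambda=0$. Let $x$ be a contract that costs less than $\bar x$ at $\bar y$ and for which $\bar y$ is a local maximizer of $U_x$. By (3.2) and (3.7), $U_x(y^i)>U_x(\bar y)$ for some $i$.

(iv) Feasibility of a candidate of the form (3.4) can be tested by a one dimensional search over strongly concave programs, because
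$$\max U_x=\max_{t>0}\Big\{t-t\log t+\max_z\,[t\ell(z)-c(z)]\Big\}.$$

## 4. The number of alternate actions.

Changing the unit of utility affects neither $S(x)$ nor $\kappa$ nor $\varepsilon(y)$. In this section we therefore assume that the smallest eigenvalue of $Q$ is $1$, so that the largest is $\kappa$. Let $D$ be the closed unit ball about the origin.

**THEOREM 4.1.** *There is an absolute constant $K$ with the following property. Assume* (A1)–(A3)*, and let $x$ be the least-cost contract for an implementable action $y\ne0$ with*

$$
|y|\ge K\max\Big\{\kappa^3,\ \sqrt{\log(1/\varepsilon(y))}\Big\}.\tag{4.1}
$$

*Then $S(x)$ contains at most one point other than $y$, and any such point lies in $D$. In Theorem* 3.1 *one has $k\le1$, $d=0$ and $\beta\ne0$. If $u_0\ge1$, then $k=0$. If $u_0\le0$, then $k=1$.*

Under (4.1) the contract thus depends on at most two linear statistics of the $m$ signals. When $u_0\le0$, the unique multipliers $\beta$ and $\mu_1$ are both nonzero, so both parts of the combined approach are needed.

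The proof compares $x$ with a contract that depends on one statistic. We begin with an instance of the cut criterion of Karlin and Novikoff [11].

**LEMMA 4.1.** *Let $X:R\to[0,\infty)$ be nonconstant, nondecreasing and truncated concave. There are $A>0$ and $l\in R$ such that $EX(t+Z_1)\le A\Psi(l+t)$ for all $t$, and the two sides have the same value and derivative at $t=0$.*

*Proof.* Both $EX(Z_1)$ and $E[X(Z_1)Z_1]$ are positive, so we can choose $A,l$ to match the value and the derivative. Then $\chi(t):=X(t)-A(l+t)_+$ is orthogonal to all affine functions under the normal law. The set $\{\chi>0\}$ lies in $\{X>0\}$, where $\chi$ is concave, so it is an interval.

If this interval is unbounded or has empty interior, some nonzero affine function $p$ satisfies $p\chi\ge0$ almost everywhere. Orthogonality then gives $\chi=0$ almost everywhere.

Otherwise, let $p$ be the affine function that agrees with $s\mapsto e^{ts}$ at the two endpoints. By convexity, $\chi(s)(e^{ts}-p(s))\le0$ for all $s$. Hence $E[\chi(Z_1)e^{tZ_1}]\le0$, and (1.1) finishes the proof. ∎

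**LEMMA 4.2.** *Let $R:=|y|\ge K\kappa^3$, where $K$ is a sufficiently large absolute constant. Suppose that*
$$0\le x(s)\le x^\sharp(s):=X(\langle v,s-y\rangle),$$
*where $X$ is finite, nondecreasing and truncated concave. Suppose also that $\nabla U_x(y)=0$, that $U^*:=U_x(y)\ge0$, and that $\Gamma:=M_{x^\sharp}-M_x\le1/100$ on $y+2D$.*

*Then $X$ is nonconstant, $\nabla^2U_x(y)$ is negative definite, and $U_x<U^*$ outside $D\cup\{y\}$. If $U^*\ge1$, then $U_x<U^*$ on $D$ as well. If $U^*<1$, then $U_x$ is strictly concave on $D$.*

*Proof.* We write $o(1)$ for quantities that tend to zero as $K\to\infty$, uniformly in all other data.

By (1.2), the gradient and Hessian of $\Gamma$ have norm at most $1/25$ on $y+D$. In particular, $R/2\le|\nabla M_{x^\sharp}(y)|\le2\kappa R$, so $X$ is nonconstant. Lemma 4.1 gives
$$M_{x^\sharp}(a)\le A\Psi(\tau(a)),\qquad\tau(a):=l+\langle v,a-y\rangle,$$
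with first order contact at $y$. Since $M_{x^\sharp}(y)\ge c(y)\ge R^2/2$, we have $\Psi(l)/\Phi(l)\ge R/(4\kappa)$. Put $\rho:=R/(20\kappa)$. For large $K$, (1.3) and $R\ge K\kappa^3$ yield

$$
l\ge2\rho,\qquad R/2\le A\le3\kappa R\le\rho^2/8,\qquad Ae^{-\rho^2/2}=o(1).
$$

The tangent of $M_x$ at $y$ is the affine function $U^*+c(a)-c(a-y)$. Its value and gradient at $y$ differ from those of $A\tau$ by at most $1/25+o(1)$. Therefore

$$
A\tau(a)\le U^*+c(a)-c(a-y)+\tfrac1{16}(1+|a-y|).\tag{4.2}
$$

We examine three regions.

*First let $|a-y|\le1$.* Here $U_x\le A\Psi(\tau)-\Gamma-c$, with first order contact at $y$. The Hessian of the right-hand side has all eigenvalues at most $o(1)+1/25-1$. So $\nabla^2U_x(y)$ is negative definite, and $U_x(a)<U^*$ for $a\ne y$.

*Next let $|a-y|\ge1$ and $\tau(a)\ge0$.* By (1.3) and (4.2),
$$U_x(a)-U^*\le-\tfrac14|a-y|^2+Ae^{-\tau(a)^2/2}.$$
If $|a-y|\le\rho$, then $\tau(a)\ge\rho$ and the last term is $o(1)$. Otherwise it is at most $A\le|a-y|^2/8$. In both cases $U_x(a)<U^*$.

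*Finally let $\tau(a)<0$.* Then $U_x(a)\le Ae^{-\tau(a)^2/2}-|a|^2/2$. This is less than $U^*$ if $|a|\ge\rho$ or if $U^*>A$. Since $A\ge1$, the lemma is proved when $U^*>A$.

If $U^*\le A$, then (4.2) gives $A\tau(0)\le-R^2/3$, so $\tau(0)\le-2\rho$. Hence $\tau\le-\rho$ and $M_x=o(1)$ on $\rho D$. It follows that $U_x<0$ on $\rho D\setminus D$ and $U_x<1$ on $D$. By (1.2), $\nabla^2M_x=o(1)$ on $D$, so $U_x$ is strictly concave there. ∎

*Proof of Theorem* 4.1. Write $R=|y|$ and $\varepsilon=\varepsilon(y)$. Let $\xi$ solve the relaxed problem CV$(I,\{y\})$ with $I=\{(v,r):y+rv\in D\}$. For the moment let $x$ denote $\xi(\cdot-y)$. We shall show that $y\in S(x)$, which identifies $x$ with the least-cost contract. Put $U^*=U_x(y)$ and $W=E\xi$. Since $0\in D$, we have $U^*\ge0$ and $W\ge c(y)$.

*Case 1: $U^*\ge1$.* Let $\xi'$ solve CV$(\emptyset,\{y\})$ with $u_0$ replaced by $U^*$. It costs no more than $\xi$. By Proposition 3.2 it is $g$ composed with an affine function. Lemma 4.2, applied with $\Gamma=0$, shows that $y$ is the only best response to $\xi'(\cdot-y)$. So $\xi'$ is feasible for the relaxed problem, and $\xi=\xi'$ by uniqueness. Thus $S(x)=\{y\}$, $k=0$, $d=0$ and $\beta\ne0$.

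*Case 2: $U^*<1$.* Now $W\le\kappa R^2/2+1\le R^3$. Put $a_0=h'(0)$ and $\tilde g(t)=g(a_0+t)$. This function vanishes for $t\le0$ and is concave for $t\ge0$. By Proposition 3.2,

$$
\xi=\tilde g(P-J),\qquad P(\zeta):=\Lambda-a_0+\langle\beta,\zeta\rangle,\qquad J(\zeta):=\int_DL_{z-y}(\zeta)\,d\mu(z),
$$

where $\mu$ is a finite nonnegative measure and $\Lambda=\lambda+\mu(D)$. Write $\beta=|\beta|v$, and put
$$\sigma:=\max\{P(0),|\beta|\},\qquad\xi^\sharp:=\tilde g(P)\ge\xi.$$
We verify the hypothesis on $\Gamma$ in Lemma 4.2 in four steps.

(a) *Bounds on the multipliers.* We have $P>0$ wherever $\xi>0$, and $|Qy|\le\kappa R\le W$. Therefore
$$0<E[\xi P]=WP(0)+\langle\beta,Qy\rangle\le W(P(0)+|\beta|).$$
Hence $P(0)>-|\beta|$ and $\sigma>0$. By Jensen's inequality,
$$\varepsilon a_0\le h'(c(y))-a_0\le Eh'(\xi)-a_0\le EP_+\le2\sigma.$$
It follows that $\mu(D)\le\Lambda\le3\sigma/\varepsilon$.

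(b) *The term $J$ is small.* Let $\zeta=w+Z$ with $|w|\le2$, and put $\delta=R^{-20}$. We can write $J=L_{-y}J_1$, where
$$J_1(\zeta)=\int_DL_z(y+\zeta)\,d\mu(z),\qquad EJ_1(\zeta)\le\mu(D)e^{R+2}.$$
Also $L_{-y}(\zeta)\le e^{-R^2/4}$ except with probability at most $\Phi(2-R/4)$. By (4.1), $1/\varepsilon\le e^{R^2/K^2}$. Markov's inequality therefore gives, for large $K$,

$$
\Pr(J(\zeta)>\delta\sigma)\le\Phi(2-R/4)+\frac{3e^{R+2-R^2/4}}{\varepsilon\delta}\le\delta.
$$

(c) *A bound on $\xi^\sharp$.* The event $\{\langle v,Z\rangle\ge2,\ J(Z)\le\sigma/2\}$ has probability at least $1/50$. On it $P\ge\sigma$ by (a), and hence $\xi\ge\tilde g(\sigma/2)\ge\tilde g(\sigma)/2$. Thus $\tilde g(\sigma)\le100W$. Since $P(\zeta)\le\sigma(1+|\langle v,\zeta\rangle|)$, concavity gives $\xi^\sharp(\zeta)\le100R^3(1+|\langle v,\zeta\rangle|)$. Consequently,
$$\|\xi^\sharp(w+\cdot)\|\le400R^3\qquad(|w|\le2).$$

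(d) *The difference $\xi^\sharp-\xi$.* We claim that $\Pr(0<P(\zeta)<\sqrt\delta\,\sigma)\le R\sqrt\delta$. If $|\beta|\ge\sigma/R$, the event confines $\langle v,\zeta\rangle$ to an interval of length at most $R\sqrt\delta$. Otherwise $\sigma=P(0)$ and the event implies $\langle v,\zeta\rangle<-R/2$. Its probability is then at most $\Phi(2-R/2)\le R\sqrt\delta$.

By this claim and (b), outside an event of probability at most $2R^{-9}$ we have either $P\le0$ or $J\le\sqrt\delta P$. In both cases $\xi\ge(1-\sqrt\delta)\xi^\sharp$. By (c) and the Cauchy–Schwarz inequality,

$$
E(\xi^\sharp-\xi)(w+Z)\le400R^3\big(R^{-10}+\sqrt2R^{-9/2}\big)\le1/100.
$$

Lemma 4.2 now applies. Outside $D\cup\{y\}$ we have $U_x<U^*$. On $D$ the function $U_x$ is strictly concave and, by the constraints, at most $U^*$. Hence $S(x)$ consists of $y$ and at most one point of $D$, and $x$ is the least-cost contract. The same lemma gives $d=0$ and $\beta\ne0$.

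It remains to prove the last two assertions. If $u_0\ge1$, Case 1 applies and $k=0$. If $u_0\le0$, then $U^*\ge M_x(0)>0$, so $\lambda=0$. Suppose that $k=0$. Then $\xi$ is a nondecreasing function of $\langle v,\zeta\rangle$ that vanishes where $\langle v,\zeta\rangle\le0$. Chebyshev's association inequality gives
$$|Qy|/W\ge E[Z_1\mid Z_1>0]=\sqrt{2/\pi}.$$
This contradicts $|Qy|/W\le2\kappa/R$. ∎

We now drop assumption (4.1).

**THEOREM 4.2.** *There is a finite function $N$ on $[1,\infty)\times(0,1]$ with the following property. For every $m$, all data satisfying* (A1)–(A3) *and every implementable $y\ne0$, the least-cost contract $x$ for $y$ satisfies*
$$k+1\le\#S(x)\le N(\kappa,\varepsilon(y)).$$
*In particular, if $h'(0)=0$, the bound depends on $\kappa$ alone.*

We need two more lemmas. The first uses a standard form of Grünbaum's argument [6].

**LEMMA 4.3.** *If $x$ is the least-cost contract for $y\neq0$, then $\pi:=\Pr(x(y+Z)>0)\ge\varepsilon(y)/8$.*

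*Proof.* Take $\varphi$ from (3.3) and put $G(a):=\Pr(\varphi(Z)\ge a)$. This function is log-concave by Proposition 1.1(i). Since $\varphi$ is analytic and nonconstant, $\varphi(Z)$ has no atoms, and $G(\varphi(Z))$ is uniform on $(0,1)$. Jensen's inequality gives $\log G(E\varphi)\ge-1$. As $E\varphi=\lambda\ge0$, we obtain $G(0)\ge1/e$.

Let $a_0=h'(0)$, so that $\pi=G(a_0)$. If $\pi\ge e^{-2}$, there is nothing to prove. Otherwise $a_0>0$, and log-concavity gives $G(a)\le\pi e^{-(a-a_0)/a_0}$ for $a\ge a_0$. Hence
$$\varepsilon(y)a_0\le h'(c(y))-a_0\le Eh'(\xi)-a_0=E(\varphi-a_0)_+\le\pi a_0.\qquad∎$$

**LEMMA 4.4.** *Let $x$ be as in Proposition* 3.3*, and suppose that $S(x)\subseteq RD$. Then $\#S(x)$ is bounded by a function of $\kappa$ and $R$ alone.*

*Proof.* The letters $C,\delta,\delta_1$ denote positive constants that depend only on $\kappa$ and $R$. Assume that $\#S(x)\ge2$. Write $M=M_x$, $U^*=\max U_x>0$ and $T=\max_{S(x)}M$. Note that $M\le U^*+c$ everywhere.

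*Step 1: $1/C\le T\le C$.* The inequality $\langle Qa,v\rangle^2\le2c(a)\langle Qv,v\rangle$ shows that $\log(U^*+c)$ is strictly convex on $\{c<U^*\}$. If $U^*>\kappa R^2/2$, then the nonnegative function $\log(U^*+c)-\ell$ is strictly convex on $RD$ and cannot vanish twice there. So $U^*\le\kappa R^2/2$ and $T\le\kappa R^2$.

On the segment joining two points of $S(x)$, the function $U_x$ is not strictly concave. Hence $\partial_v^2M(a)\ge1$ at some point $a$ of the segment, where $v$ is its direction. By convexity of $c$, we have $M(a)\le U^*+c(a)\le T$. Now (1.2) gives
$$1\le\big(E[x(a+Z)\langle v,Z\rangle^2]\big)^2\le M(a)\,E[x(a+Z)\langle v,Z\rangle^4]\le CT.$$

*Step 2: bounds along the curve.* The point $z:=\eta(T)$ belongs to $S(x)$, with $\ell(z)=\log T$ and $\nabla\ell(z)=Qz/T$. For $0<t<T$, the points $\eta(t)$ and $z$ maximize $\ell-c/t$ and $\ell-c/T$, respectively. Adding the two resulting inequalities gives $c(\eta(t))\le c(z)$. So $|\eta|\le\sqrt\kappa R$ on $[0,T]$.

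For real $a$, consider the probability law proportional to $x(a+\zeta)\,d\gamma(\zeta)$. By (1.1), its mean is $\nabla\ell(a)$ and its covariance is $\nabla^2\ell(a)$ plus the identity. Thus the eigenvalues of $\nabla^2\ell$ lie in $[-1,0]$. Together with Step 1, this gives $|\ell|+|\nabla\ell|\le C$ on $\eta([0,T])$. In particular, $\omega(0)=M(0)\ge1/C$.

*Step 3: complex extension of $\ell$.* Let $a\in\eta([0,T])$, and let $X$ have the law just described, recentered to have mean zero. For $w\in\mathbb C^m$,
$$M(a+w)=M(a)\exp\big(w^\top\nabla\ell(a)-w^\top w/2\big)\,Ee^{w^\top X}.$$
For real $w$, concavity of $\ell$ says that $Ee^{w^\top X}\le e^{|w|^2/2}$. Hence $|Ee^{w^\top X}|\le2$ on the complex unit ball. The Schwarz lemma on complex lines gives $|Ee^{w^\top X}-1|\le3|w|$ there.

Consequently $\ell(a+w)$ extends holomorphically to $|w|<1/6$ and is bounded by $C$ on that ball. Cauchy's estimates on complex lines and polarization bound its derivatives of order at most three by $C$ for $|w|\le1/12$. These are bounds in operator norm and do not involve $m$.

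*Step 4: complex extension of $\omega$.* Fix $t_0\in[0,T]$, and put $a=\eta(t_0)$ and $H=Q-t_0\nabla^2\ell(a)$. The matrix $H^{-1}$ has norm at most $1$. For complex $t$ with $|t-t_0|\le1$, consider
$$w\mapsto w-H^{-1}\big(Q(a+w)-t\nabla\ell(a+w)\big),\qquad|w|\le1/12.$$
Its value at $0$ has norm at most $C|t-t_0|$, and its derivative has norm at most $C(|t-t_0|+|w|)$. For suitable $\delta,\delta_1$, it is therefore a contraction of the ball $|w|\le\delta_1$ whenever $|t-t_0|<\delta$. The fixed point is holomorphic in $t$ and equals $\eta(t)-a$ for real $t\ge0$.

By the identity theorem, the resulting local extensions of $\omega$ agree on overlaps. Thus $\omega$ is holomorphic on the complex $\delta$-neighborhood of $[0,T]$, with
$$|\omega|\le C,\qquad\omega(0)\ge1/C,\qquad T\le C.$$

*Step 5: counting zeros.* These three bounds limit the number of zeros of $\omega$ in $[0,T]$. Otherwise there are functions $\omega_j$ and endpoints $T_j$ that satisfy them and whose numbers of zeros tend to infinity. Passing to a subsequence, $T_j\to T_\infty$. By Montel's theorem we may also assume that $\omega_j$ converges locally uniformly on the $\delta/2$-neighborhood of $[0,T_\infty]$. The limit is nonzero at $0$, so Hurwitz's theorem gives a contradiction. Proposition 3.3 completes the proof. ∎

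*Proof of Theorem* 4.2. Let $R_0$ be the right-hand side of (4.1). If $|y|\ge R_0$, then $\#S(x)\le2$ by Theorem 4.1. So let $|y|<R_0$. By Lemma 4.4, it suffices to bound $r:=|z-y|$ for $z\in S(x)$ in terms of $\kappa$ and $\varepsilon=\varepsilon(y)$. We may assume that $r\ge1$. With $W=M_x(y)$,

$$
r^2/2-\kappa R_0r\le c(z)-c(y)=M_x(z)-W.\tag{4.3}
$$

Since $y\in S(x)$, we have $M_x\le W+\kappa(R_0+1)^2/2$ on $y+D$. Lemmas 3.1 and 4.3 then give
$$M_x(z)\le\frac{8r}{\varepsilon}\Big(W+\frac{\kappa(R_0+1)^2}{2}\Big).$$
By (4.3), $r\le C(1+W)$, where $C$ depends only on $\kappa$ and $\varepsilon$. This settles the case $W\le1$.

If $W>1$, then $r/W\le2C$. Since $\ell$ is concave and $\nabla\ell(y)=Qy/W$,
$$M_x(z)-W\le W\big(e^{\kappa R_0r/W}-1\big)\le\kappa R_0r\,e^{2C\kappa R_0}.$$
Together with (4.3), this again bounds $r$. ∎

## 5. Illustrative examples.

Both examples use $h(t)=t^2/2$, $b=\infty$ and $u_0=0$, as in Example 2.1. Thus $\varepsilon(y)=1$. For $y\ne0$ we also have $\lambda=0$, because $U_x(y)\ge M_x(0)>0$.

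*Example 5.1 (many comparable tasks).* Let $B(y)=y_1+\dots+y_m$, and let $Q$ have extreme eigenvalues $1$ and $\kappa$. We show that for all $m$ beyond a threshold depending only on $\kappa$, the solution of PA has exactly one alternate action.

Put $R=2K\kappa^3$ and $y^\circ=Rm^{-1/2}(1,\dots,1)$. Take the contract of Example 2.1 for $y^\circ$, but with $A\Psi(l)=c(y^\circ)+1$. By Lemma 4.2 it implements $y^\circ$. Since $A\le3\kappa R$ and $0\le Al\le c(y^\circ)+1$, its cost is at most a constant $C$ depending only on $\kappa$. Therefore
$$-\sqrt m\,|\bar y|\le F(\bar x,\bar y)\le C-\sqrt m\,R,$$
and (4.1) holds at $\bar y$ for large $m$. By Theorems 3.1 and 4.1,

$$
\bar x(s)=\Big(\langle\beta,s-\bar y\rangle+\mu_1-\mu_1\exp\big\langle y^1-\bar y,\ s-\tfrac12(\bar y+y^1)\big\rangle\Big)_+,
$$

where $\beta\ne0$, $\mu_1>0$ and $|y^1|\le1$. The linear term supplies marginal incentives. The exponential term withdraws pay when the signal points to the nearly idle action $y^1$.

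*Example 5.2 ($m$ tasks can require $m$ alternate actions).* For every $m$ we construct a diagonal $Q$ and an implementable $y\ne0$ whose least-cost contract has $k\ge m$. By Remark 3.1(ii), this pair solves PA for a linear $B$. Since the multipliers are unique, no formula (3.4) with fewer terms represents the solution. It follows that $N(\kappa,1)$ cannot be bounded independently of $\kappa$. We do not normalize $Q$ here.

For $m=1$, take $Q=1$ and $y$ large. This action is implementable as in Example 5.1, and $k=1$ by Theorem 4.1.

Suppose now that in dimension $m$ the least-cost contract $x_0$ for $y$ has alternate actions $y^1,\dots,y^k$. Let $C^*$ be its cost and put $U^*=U_{x_0}(y)$. We add one task and obtain at least $k+1$ alternate actions.

*Comparison contracts.* Choose disjoint open balls $O_i\ni y^i$ whose closures avoid $y$. For $i=1,\dots,k$, solve CV$(I_i,\{y\})$ with reservation utility $U^*$ and
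$$I_i=\{(v,r):y+rv\notin O_i\}.$$
The contract $x_0$ is feasible for this problem. It is not the solution, because its measure $\hat\nu$ charges $y^i-y$ and is determined by the contract (Proposition 3.2). So the solution costs less than $C^*$.

Add a sufficiently small constant $2\theta>0$ to each of these solutions. We obtain contracts $x_1,\dots,x_k$ that still cost less than $C^*$ and satisfy
$$U_{x_i}(y)\ge U^*+2\theta,\qquad U_{x_i}\le U_{x_i}(y)\ \text{ off }O_i.$$
By Lemma 3.1, each $U_{x_i}$ is bounded above.

*The new task.* Put $u=U^*+\theta$. The least cost $C_u$ of implementing $y$ with reservation utility $u$ is attained, and $C_u>C^*$ by uniqueness of $x_0$. For large $T$ put
$$q=2u/T^2,\qquad\hat c(a,t)=c(a)+qt^2/2,\qquad\hat y=(y,T).$$
If $\hat x$ implements $\hat y$, then $s\mapsto E\hat x(s,T+Z_1)$ implements $y$ and gives the agent at least $u$. By Jensen's inequality, every contract that implements $\hat y$ costs at least $C_u$.

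*Lifting the contracts.* For $i=0,\dots,k$ define

$$
\hat x_i(s,t):=x_i(s)\frac{\mathbf 1\{|t-T|\le\sqrt T\}}{\Pr(|Z_1|\le\sqrt T)}+A\,(t-T+3\sqrt T)_+,\qquad A:=\frac{qT}{\Phi(3\sqrt T)}.
$$

As $A=O(1/T)$, the cost of $\hat x_i$ at $\hat y$ tends to that of $x_i$ at $y$. For large $T$ it is therefore below $C_u$. The agent's payoff is

$$
U_{\hat x_i}(a,t)=H(t)M_{x_i}(a)-c(a)+\rho(t),\qquad\rho(t):=A\Psi(t-T+3\sqrt T)-qt^2/2,
$$

where $H(t)=\Pr(|t-T+Z_1|\le\sqrt T)/\Pr(|Z_1|\le\sqrt T)$. Note that $0<H\le1=H(T)$.

Let $t_T:=T-2\sqrt T$. For large $T$, (1.3) shows that $\rho$ is concave on $[t_T,\infty)$, and $\rho'(T)=0$. Hence for $t\ge t_T$,
$$U_{\hat x_i}(a,t)\le U_{x_i}(a)+\rho(T),$$
with equality at $\hat y$. In particular, $\hat y$ is a local maximizer of every $U_{\hat x_i}$. For $t<t_T$,
$$U_{\hat x_i}(a,t)\le H(t_T)\sup U_{x_i}+A\Psi(\sqrt T),$$
and the right-hand side tends to zero as $T\to\infty$. On the other hand, for $i\ge1$ we have $U_{\hat x_i}(\hat y)\ge U_{x_i}(y)-u\ge\theta$.

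For large $T$, all profitable deviations under $\hat x_i$ with $i\ge1$ therefore lie in $O_i\times[t_T,\infty)$. Under $\hat x_0$ they lie in $R^m\times(-\infty,t_T)$. The same estimates show that the lift of $x_0+2\theta$ has no profitable deviation, so $\hat y$ is implementable.

Each $\hat x_i$ is cheaper than the least-cost contract for $\hat y$. By Remark 3.1(iii), each of these $k+1$ disjoint sets contains an alternate action of that contract. This completes the induction.

## REFERENCES

[1] A. Araujo and H. Moreira, *A general Lagrangian approach for non-concave moral hazard problems*, J. Math. Econom., 35 (2001), pp. 17–39.

[2] E. M. Azevedo and I. Wolff, *Broad validity of the first-order approach in moral hazard*, preprint, arXiv:2506.18873, version of September 2026.

[3] K. Bai, W. Yao, J. J. Ye, and J. Zhang, *Directional first order approach for a class of bilevel programs*, preprint, arXiv:2602.22573, 2026.

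[4] J. R. Conlon, *Two new conditions supporting the first-order approach to multisignal principal–agent problems*, Econometrica, 77 (2009), pp. 249–278.

[5] S. J. Grossman and O. D. Hart, *An analysis of the principal-agent problem*, Econometrica, 51 (1983), pp. 7–45.

[6] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[7] B. Holmström, *Moral hazard and observability*, Bell J. Econom., 10 (1979), pp. 74–91.

[8] B. Holmström and P. Milgrom, *Multitask principal–agent analyses: Incentive contracts, asset ownership, and job design*, J. Law Econ. Organ., 7 (1991), pp. 24–52.

[9] I. Jewitt, *Justifying the first-order approach to principal-agent problems*, Econometrica, 56 (1988), pp. 1177–1190.

[10] I. Jewitt, O. Kadan, and J. M. Swinkels, *Moral hazard with bounded payments*, J. Econom. Theory, 143 (2008), pp. 59–82.

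[11] S. Karlin and A. Novikoff, *Generalized convex inequalities*, Pacific J. Math., 13 (1963), pp. 1251–1279.

[12] R. Ke, *A max-min-max approach for general moral hazard problem*, preliminary working paper, 2012.

[13] R. Ke and C. T. Ryan, *A general solution method for moral hazard problems*, Theor. Econ., 13 (2018), pp. 1425–1481.

[14] R. Ke, W. Yao, J. J. Ye, and J. Zhang, *Generic property of the partial calmness condition for bilevel programming problems*, SIAM J. Optim., 32 (2022), pp. 604–634.

[15] X. Ma, W. Yao, J. J. Ye, and J. Zhang, *Combined approach with second-order optimality conditions for bilevel programming problems*, preprint, 2021.

[16] J. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, Rev. Econom. Stud., 66 (1999), pp. 3–22.

[17] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973), pp. 335–343.

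[18] S. Ray and B. G. Lindsay, *The topography of multivariate normal mixtures*, Ann. Statist., 33 (2005), pp. 2042–2065.

[19] W. P. Rogerson, *The first-order approach to principal-agent problems*, Econometrica, 53 (1985), pp. 1357–1367.

[20] J. J. Ye and D. L. Zhu, *Optimality conditions for bilevel programming problems*, Optimization, 33 (1995), pp. 9–27.

[21] J. J. Ye and D. Zhu, *New necessary optimality conditions for bilevel programs by combining the MPEC and value function approaches*, SIAM J. Optim., 20 (2010), pp. 1885–1905.
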